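# THE MAXIMAL FINAL TIME FOR SPARSE SOURCE IDENTIFICATION IN LINEAR DIFFUSION-ADVECTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how long $k$ point sources remain identifiable from a noisy final state of a diffusion-advection equation on a bounded domain with Dirichlet conditions. The coefficients are time independent, the diffusivity is Lipschitz and uniformly elliptic, the velocity is bounded, and the sources lie in a fixed compact subset. The dimension and the signs are arbitrary, and no separation is assumed. We prove that the state generated by $k$ sources cannot decay faster than $e^{-Ck^2T}$. For $k\ge2$, two $k$-atomic sources of total variation at most one, whose final states differ by $\delta$, are within $C_ke^{CkT}\delta^{1/(2k-1)}$ in the Kantorovich–Rubinstein norm. For constant coefficients in a box, both the power of $\delta$ and the order $kT$ are optimal. Hence, as $\delta\to0$, the worst-case maximal final time has order $k^{-2}\log(1/\delta)$. The main tool is a Carleman estimate with $k$ logarithmic poles, whose constants depend neither on the number of poles nor on their positions.

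**Key words:** *sparse source identification, diffusion-advection equation, long time horizon, Carleman estimate, super-resolution*

**Mathematics Subject Classification:** *35R30, 35K10, 35B60, 49N45*

## 1 Introduction

Let $u$ solve the linear diffusion-advection equation

$$\begin{cases}\partial_tu-\operatorname{div}(a(x)\nabla u)+v(x)\cdot\nabla u=0&\text{in }\Omega\times(0,\infty),\\ u=0&\text{on }\partial\Omega\times(0,\infty),\\ u(\cdot,0)=\mu=\sum_{i=1}^k\alpha_i\delta_{x_i},\end{cases}\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is bounded and open, and write $S_t\mu=u(\cdot,t)$. The task is to recover $\mu$ from an observation of $S_T\mu$ with $L^2$ error $\delta$.

Most numerical methods treat $\mu$ as a control. The total variation is penalized in [6, 13]. The two-stage methods of [4, 15, 18] first solve a regularized problem, then select its peaks and fit the intensities by least squares. They work well for short times and deteriorate as $T$ grows. Biccari, Song, Yuan and Zuazua [4] left open the determination of the largest final time at which a sparse source can still be identified. Similarly, Wang, Yan, Wu and Bai [18] stress the exponential ill-posedness of the problem without quantifying how much of it sparsity removes.

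Several special cases are understood. For $n=1$, Sturm's theorem [3] shows that $k$ atoms cannot be orthogonal to the first $k$ eigenfunctions. Higher-dimensional analogues such as [17] concern the size of nodal sets. For the heat equation on $\mathbb R^n$, one can use moments, as Liu and Zuazua [14] do, or inequalities for shifted Gaussians [9]. For a fixed smooth kernel, the exponent $1/(2k-1)$ is known from mixture estimation and super-resolution [2, 11, 19]. Those proofs use derivatives of the kernel up to order about $2k$, which need not exist for (1.1). Qiu and Yu [16] allow variable coefficients in related problems with boundary data, but their constants depend on the separation of the sources.

In this paper $a$ is Lipschitz and uniformly elliptic, $v$ is bounded, and the $x_i$ lie in a fixed compact subset of $\Omega$. Our main result, Theorem 4.3, is

$$\|S_t\mu\|_{L^2}\le t^{-Ck}e^{Ck^2T}\|S_T\mu\|_{L^2},\qquad 0<t\le\tfrac12,\quad T>0,\tag{1.2}$$

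with $C$ independent of $k$, the positions and the intensities. For two such sources of total variation at most one and $k\ge2$, Theorem 5.3 gives

$$\|\mu-\nu\|_{KR}\le C_k\,e^{CkT}\,\|S_T\mu-S_T\nu\|_{L^2}^{1/(2k-1)}.\tag{1.3}$$

For constant coefficients in a box, the power and the order $kT$ are optimal. As $\delta\to0$, the maximal final time is therefore at least of order $k^{-2}\log(1/\delta)$ in every such medium, and exactly of this order in a box. To our knowledge, (1.2) is new for $n\ge2$ even for smooth variable coefficients, and (1.3) is new for non-smooth coefficients even at fixed $T$.

The proof adds a variable to obtain an elliptic equation, as in [12], and applies a Carleman estimate with a pole at each source. Weights with many poles were used in the plane by Donnelly and Fefferman [7], through complex analysis. In higher dimensions we use the fact that the Hessian of $\log|X|$ has nonnegative trace on every two-dimensional plane. This property survives summation; a related observation underlies superposition for the $p$-Laplacian [5]. However, the sum has critical points and degenerate convexity. The main step is to remove both defects at all scales while keeping the total strength of the weight $O(k)$.

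Section 2 collects standard facts. Section 3 constructs the weight and proves the Carleman estimate. Sections 4 and 5 prove (1.2) and (1.3). Section 6 treats optimality and the maximal final time, and Section 7 concludes.

## 2 Preliminaries

Throughout, $a$ is a symmetric Lipschitz matrix field on $\mathbb R^n$ with $a_0I\le a\le a_0^{-1}I$, $v\in L^\infty(\Omega;\mathbb R^n)$, and $K\subset\Omega$ is compact. Let $\mathcal M_k$ be the set of real measures consisting of at most $k$ atoms in $K$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, $\|\cdot\|_{TV}$ for the total variation, and

$$\|\mu\|_{KR}=\sup\Big\{\int g\,d\mu:\ |g|\le1,\ \operatorname{Lip}g\le1\Big\}.$$

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\approx$ depend only on $n$, $a_0$, $\operatorname{Lip}a$, $\|v\|_\infty$, $\operatorname{diam}\Omega$ and $\operatorname{dist}(K,\partial\Omega)$. In particular they do not depend on $k$. Put

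$$d_K=\operatorname{dist}(\cdot,K),\qquad d_0=\tfrac15\operatorname{dist}(K,\partial\Omega),\qquad \Omega'=\{d_K<4d_0\}.$$

By Aronson's bound [1] and interior gradient estimates,

$$\begin{aligned}0\le S_t\delta_y(x)&\lesssim t^{-n/2}e^{Ct-c|x-y|^2/t},\\ |\nabla S_t\delta_y(x)|&\lesssim t^{-(n+1)/2}e^{-c|x-y|^2/t}\qquad(x\in\Omega',\ t\le1).\end{aligned}\tag{2.1}$$

Thus $\|\nabla S_t\mu\|_{L^1(\Omega')}\lesssim t^{-1/2}\|S_{t/2}\mu\|_1$ for $t\le1$. Testing (1.1) with $g$ times a cutoff supported in $\Omega'$ gives

$$\Big|\int g\,d\mu\Big|\lesssim\|g\|_\infty\|S_{r^2}\mu\|_1+\|g\|_{W^{1,\infty}}\int_0^r\|S_{\varrho^2}\mu\|_1\,d\varrho,\qquad0<r\le1.\tag{2.2}$$

Let $B=-\operatorname{div}(a\nabla)+v\cdot\nabla+c_0$ with Dirichlet conditions, and let $b_0=1+\|v\|_\infty/\sqrt{2a_0}$. For large $c_0$, every $z$ in the numerical range of $B$ satisfies

$$\operatorname{Re}\sqrt z\ge2b_0+1,\qquad|\operatorname{Im}\sqrt z|\le b_0-1.$$

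We fix such a $c_0$, exceeding the growth rate in (2.1) by at least one. On the boundary $\Gamma$ of the half-strip $\{\operatorname{Re}\zeta>2b_0,\ |\operatorname{Im}\zeta|<b_0\}$ we then have $\|(\zeta^2-B)^{-1}\|\le1$. The holomorphic functional calculus gives

$$e^{-tB-s\sqrt B}=\frac1{2\pi i}\int_\Gamma e^{-t\zeta^2-s\zeta}(\zeta^2-B)^{-1}\,2\zeta\,d\zeta\tag{2.3}$$

for $t>0$, $s\in\mathbb R$, and for $t=0$, $s>0$. In particular $\|e^{-tB+\sqrt t\sqrt B}\|\lesssim1/t$ for $t\le1$. The Poisson semigroup

$$P_s=e^{-s\sqrt B}=\int_0^\infty\frac{s\,e^{-s^2/4t}}{2\sqrt\pi\,t^{3/2}}\,e^{-tB}\,dt\tag{2.4}$$

satisfies $\|P_s\|\le e^{-s}$. By (2.1), formula (2.4) also defines $P_s\mu$.

## 3 Carleman estimate with many poles

Fix distinct $x_1,\dots,x_k\in K$. For $X=(x,s)\in\Omega\times[0,1]$ put $\mathbf a(X)=\operatorname{diag}(a(x),1)$. Define

$$X_j=(x_j,0),\qquad r_j=|X-X_j|,\qquad y_j=1/r_j,\qquad d_{ij}=|x_i-x_j|,$$

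$$\rho_j^2=\mathbf a(X_j)^{-1}(X-X_j)\cdot(X-X_j),\qquad\ell_j=\log\rho_j.$$

Then $\rho_j\approx r_j$ and $|\nabla\ell_j|\approx y_j$. For $l=1,2,3$,

$$|\nabla^l\ell_j|\lesssim y_j^l,\qquad|\nabla^l(\ell_i-\ell_j)|\lesssim d_{ij}\,y_i^{l+1}\quad\text{if }r_i\approx r_j.\tag{3.1}$$

### 3.1 Counting functions

We first measure how far the configuration, seen from $x_i$ at scale $t$, is from a single multiple pole. Let $\sigma_i(j)\in\{1,\dots,k\}$ be the rank of $d_{ij}$ among $d_{i1},\dots,d_{ik}$ in increasing order, with ties broken arbitrarily. Set

$$m_i(t)=\#\{j:d_{ij}\le t\},\qquad F_i(t)=\sum_{d_{ij}>t}\nabla\ell_j(X_i),$$

$$D_i^0(t)=\sum_{d_{ij}\le t}\frac{d_{ij}}t+\sum_{d_{ij}>t}\Big(\frac{t^2}{d_{ij}^2}+\sigma_i(j)^{-1/4}\frac t{d_{ij}}\Big)+t|F_i(t)|+kt.$$

If $t\le t'\le2t$, each $j$ with $t<d_{ij}\le t'$ contributes $\approx1$ to the sums at both scales and changes $tF_i$ by $O(1)$. Hence $D_i^0(t')\approx D_i^0(t)$. Mollifying in $\log t$ gives a smooth $D_i\approx D_i^0$ with $|(t\partial_t)^lD_i|\lesssim D_i$ for $l\le3$. Define

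$$N_i(t)=1+\int_0^tD_i(t')\frac{dt'}{t'},\qquad\varepsilon_i(t)=D_i(t)N_i(t)^{-5/4}.$$

Termwise integration, together with $\int_0^t|F_i(t')-F_i(t)|\,dt'\lesssim m_i(t)$, gives

$$N_i(t)\approx m_i(t)+D_i(t).\tag{3.2}$$

Consequently $N_i$ and $\varepsilon_i$ change by bounded factors when $t$ does, and $|(t\partial_t)^l\varepsilon_i|\lesssim\varepsilon_i\lesssim N_i^{-1/4}$ for $l\le3$.

Now fix $X$, not a pole, and relabel so that $r_1\le\dots\le r_k$. When no argument is shown, $D_j$, $N_j$, $\varepsilon_j$ are evaluated at $r_j$. Put

$$p^0=\sum_j\nabla\ell_j(X),\qquad Q=\sum_jj^{-1/4}y_j,\qquad W=|p^0|+Q+k.$$

**Lemma 3.1.** *If $r_j\lesssim r_i$, then $N_j\lesssim N_i$. Moreover,*

$$r_iW\ge i^{3/4},\qquad i\lesssim N_i\lesssim(r_iW)^2,\tag{3.3}$$

$$W\lesssim|p^0|+k+\sum_i\varepsilon_iy_i.\tag{3.4}$$

*Proof.* Let $t\ge r_i$. Then $\min(1,t/d_{ij})\approx\min(1,ty_j)$, and the same holds for the decreasing rearrangements of these sequences. By (3.1),

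$$t\Big|F_i(t)-\sum_{r_j>t}\nabla\ell_j(X)\Big|\lesssim\sum_j\min(1,ty_j)^2.$$

So (3.2) yields

$$N_i(t)\approx\sum_j\min(1,ty_j)^2+\sum_jj^{-1/4}\min(1,ty_j)+t\Big|\sum_{r_j>t}\nabla\ell_j(X)\Big|+kt.$$

The right side does not depend on $i$. Since each $N_j(\cdot)$ is increasing and slowly varying, this proves the first assertion. It also gives $N_i\gtrsim i$ and

$$N_i\lesssim r_i(W+V_i)+\frac{(r_iV_i)^2}{i},\qquad V_i:=\sum_{j\le i}y_j+\Big(i\sum_{j>i}y_j^2\Big)^{1/2}.\tag{3.5}$$

We have

$$V_i\lesssim i^{1/4}Q,\qquad\sum_ii^{-5/4}V_i\lesssim Q.\tag{3.6}$$

Indeed, $V_i$ is sublinear and $Q$ is linear in the decreasing sequence $(y_j)$, so it suffices to take the indicator of $\{j\le J\}$. In that case $Q\approx J^{3/4}$, $V_i\le2\sqrt{iJ}$ for $i\le J$, and $V_i=J$ for $i>J$. Since $Q\ge i^{3/4}y_i$, (3.3) follows from (3.5) and (3.6).

For (3.4), take a small $\beta>0$ and split the sum $Q$ into three parts.

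The indices with $iy_i\le\beta(W+V_i)$ contribute at most $C\beta W$, by (3.6).

For the other indices, (3.5) gives $N_i\lesssim\beta^{-2}i$. Those with $D_i\ge\beta i$ therefore have $i^{-1/4}\le C(\beta)\varepsilon_i$, and contribute at most $C(\beta)\sum\varepsilon_iy_i$.

Finally, suppose $D_i<\beta i$. The set $\mathcal I=\{j:r_i/2<d_{ij}\le2r_i\}$ has at most $C\beta i$ elements. Every $j\le i$ has $d_{ij}\le2r_i$, so $m_i(r_i/2)\ge i/2$. By (3.1) and the definition of $D_i^0$,

$$p^0=m_i(r_i/2)\nabla\ell_i+\sum_{j\in\mathcal I}\nabla\ell_j+O(D_iy_i).$$

Hence $iy_i\lesssim|p^0|+\sum_{j\le C\beta i}y_j$. Multiplying by $i^{-5/4}$ and summing, we see that these indices contribute at most $C|p^0|+C\beta^{1/4}Q$.

For small $\beta$ the terms $C\beta W$ and $C\beta^{1/4}Q$ are absorbed. □

### 3.2 Construction of the weight

From now on in this section, gradients are measured with the inner product $\langle\xi,\xi'\rangle=\mathbf a\xi\cdot\xi'$ and its norm.

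**Proposition 3.2.** *Let $C_*\ge1$. There are $s_0\in(0,1/4]$ and $C$, depending only on $C_*$ and the data, with the following property. For every configuration there are smooth functions $\varphi,\kappa$ on $(\Omega\times[0,3s_0])\setminus\{X_1,\dots,X_k\}$ such that, with $p=\nabla\varphi$ and $H=\nabla^2\varphi$:*

*(i) $\partial_s\varphi\ge k$, $\ C_*|p|\le\kappa\le C|p|^2$ and $|H|\le C|p|^2$.*

*(ii) If $e=p/|p|$ and $e,\xi$ are orthonormal, then $H(\mathbf ae,\mathbf ae)+H(\mathbf a\xi,\mathbf a\xi)\ge\kappa$.*

*(iii) The function $h_0=(\operatorname{tr}(\mathbf aH)-\kappa)/|p|^2$ satisfies $|\nabla h_0|\le C\kappa/|p|$ almost everywhere.*

*(iv) $k\log s-Ck\le\varphi\le Ck+\frac12\log\min_jr_j$. Moreover, $|\varphi|\le Ck$ where $d_K\ge d_0$, and*

$$\sup_{d_K\ge3d_0}\varphi\le\inf_{d_0\le d_K\le2d_0}\varphi-k.$$

*Proof.* Take a smooth $\chi(x)\in[0,1]$ that vanishes for $d_K\le2d_0$ and equals one for $d_K\ge3d_0$. For a small $\eta\le1/8$, define $G_j$ by

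$$tG_j'(t)=1-4\eta N_j(t)^{-1/4},\qquad G_j(1)=0.$$

Thus $\frac12\le tG_j'\le1$ and $(t\partial_t)^2G_j=\eta\varepsilon_j$. For a large $\Lambda$, set

$$\varphi_j=G_j(\rho_j)+\eta^2\varepsilon_j(\rho_j)\frac s{\rho_j}+\Lambda\rho_j,\qquad\varphi=\sum_j\varphi_j+k\big(e^{Ls}-M\chi\big).$$

Here $M=2C_\Lambda+e^3+1$, where $C_\Lambda$ is a uniform bound for $|\varphi_j|$ on $\{d_K\ge d_0\}$. We take $L=\Lambda+M$ and $s_0=1/L$. Property (iv) follows at once.

Fix $X$, and let $g_j\in[\frac12,1]$ be the value of $tG_j'$ at $\rho_j(X)$. At $X$,

$$\begin{aligned}|\nabla^l\varphi_j-g_j\nabla^l\ell_j|&\lesssim(\eta\varepsilon_j+\Lambda r_j)y_j^l\qquad(l=1,2,3),\\|\nabla\varphi_j-\nabla\ell_j|&\lesssim\eta N_j^{-1/4}y_j+\Lambda.\end{aligned}\tag{3.7}$$

**Step 1: the gradient.** Since $\partial_s\rho_j=s/\rho_j\le1$,

$$\partial_s\varphi_j\ge\frac s{\rho_j^2}\Big(\frac12-C\eta^2\Big)+\eta^2\frac{\varepsilon_j(\rho_j)}{\rho_j}.$$

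Hence $\partial_s\varphi\ge c\eta^2\sum\varepsilon_jy_j+Lk$. By (3.3) and (3.7), $|p-p^0|\le C\eta Q+CLk$, with $C$ independent of $\eta$. For small $\eta$, (3.4) therefore gives

$$|p|\approx W,$$

with constants depending on $\eta$ and $L$.

**Step 2: convexity.** We estimate the trace in (ii) term by term. With the metric frozen at $X_j$, the trace of $\nabla^2G_j(\rho_j)$ on a plane equals

$$\rho_j^{-2}\big(2g_j(1-\omega^2)+\eta\,\varepsilon_j(\rho_j)\,\omega^2\big),$$

where $\omega\in[0,1]$ is the length of the projection of the radial unit vector on the plane. This is at least $c\eta\varepsilon_jy_j^2$. Passing to the metric at $X$ costs $O(y_j)$. The second term of $\varphi_j$ costs $O(\eta^2\varepsilon_jy_j^2)$. The Hessian of $\rho_j$ is nonnegative and degenerate only in the radial direction, so $\Lambda\rho_j$ contributes at least $c\Lambda y_j$.

Put $Y=\sum y_j$. For small $\eta$, which we now fix, the left side of (ii) is at least

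$$c\eta\sum\varepsilon_jy_j^2+c\Lambda Y+kL^2e_s^2-C(Y+Lk).$$

Here $e_s=\partial_s\varphi/|p|$ and $|p|\le C(Y+Lk)$, and all constants are independent of $\Lambda,M,L$. If $Y\le Lk$, then $e_s\ge c$. So in all cases $\Lambda Y+kL^2e_s^2\ge c\Lambda(Y+Lk)$. For large $\Lambda$, both (ii) and $\kappa\ge C_*|p|$ hold with

$$\kappa=c\Big(\eta\sum_j\varepsilon_j(\rho_j)\rho_j^{-2}+\Lambda\sum_j\rho_j^{-1}+\Lambda Lk\Big).$$

All parameters are now fixed.

By (3.3), $\sum y_j^2\lesssim W^2$ and $y_j\le W$. Consequently

$$\kappa+|H|\lesssim W^2,\qquad|H|+|\nabla\kappa|\lesssim\kappa W.\tag{3.8}$$

This completes (i).

**Step 3: reduction of (iii).** Use linear coordinates in which $\mathbf a(X)=I$. By (3.8), the terms of $\nabla h_0$ containing $\kappa$, $\nabla\kappa$ or $\nabla\mathbf a$ are $O(\kappa/W)$. It remains to show

$$|\mathcal D(\varphi)|\lesssim\kappa W,\qquad\mathcal D(\varphi):=\nabla\Delta\varphi-2\Delta\varphi\,\frac{\nabla^2\varphi\,\nabla\varphi}{|\nabla\varphi|^2}.\tag{3.9}$$

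Call $j$ *active* if $D_j\ge\beta N_j$, for a small constant $\beta$. An active index has $\varepsilon_j\gtrsim N_j^{-1/4}\gtrsim(r_jW)^{-1/2}$. Summing over active indices, (3.3) and the Cauchy–Schwarz inequality give

$$\sum y_j^3\lesssim\kappa W,\qquad\Big(\sum y_j^2\Big)^2\lesssim\kappa W^2\sum(r_jW)^{-3/2}\lesssim\kappa W^2.\tag{3.10}$$

If all indices are active, (3.9) follows from $|\mathcal D(\varphi)|\lesssim|\nabla^3\varphi|+|H|^2/W$.

**Step 4: comparison with a single pole.** Otherwise let $i$ be the first inactive index. Put

$$r=r_i,\qquad y=1/r,\qquad\mathcal C=\{j:d_{ij}\le r/10\},\qquad m=\#\mathcal C.$$

For small $\beta$, (3.2) gives $N_i\approx m$. By Lemma 3.1, $N_j\approx m$ for $j\in\mathcal C$. Choose $*\in\mathcal C$ minimizing $D_j$. Then $\kappa\gtrsim D_*m^{-1/4}y^2$. With $Z=\kappa r^2m^{1/4}$, we thus have

$$D_*\lesssim\min(Z,m),\qquad W\ge Q\gtrsim m^{3/4}y.\tag{3.11}$$

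Let $\ell$ be the logarithm of the distance to $X_*$ in the metric frozen at $X$. Split the indices into near ones ($r_j<r/2$), far ones ($d_{*j}>3r$) and the remaining middle ones.

There are $\approx m$ middle indices, all with $r_j\approx r$. For them, (3.1) and (3.7) give

$$\sum|\nabla^l\varphi_j-g_j\nabla^l\ell|\lesssim y^l\sum\Big(\varepsilon_j+r+\frac{d_{*j}}r\Big)\lesssim\min(Z,m)\,y^l.$$

For far indices $r_j\approx d_{*j}$, so $\sum y_j^l\lesssim D_*y^l$ for $l=2,3$. For $l=1$ we use

$$\sum\nabla\ell_j(X)=F_*(3r)+O\Big(r\sum d_{*j}^{-2}\Big)=O(D_*y).$$

Also $N_j\gtrsim m_j(2d_{*j})\ge\sigma_*(j)$, so (3.7) gives $\sum|\nabla\varphi_j-\nabla\ell_j|\lesssim D_*y$. The derivatives of $k(e^{Ls}-M\chi)$ are $O(k)$, hence $O(D_*y^l)$.

Near indices are active and have $N_j\lesssim m$. For them $\sum y_j^2\lesssim\kappa m^{1/4}=Zy^2$ and $\sum y_j\lesssim Zy$, and (3.10) applies.

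Let $\bar m\approx m$ be the sum of the $g_j$ over the middle indices, and put $R=\varphi-\bar m\ell$. We have shown that, at $X$,

$$|\nabla R|\lesssim Zy,\qquad|\nabla^2R|\lesssim Zy^2,$$
$$|\nabla^2R|^2\lesssim mZy^4+\kappa W^2,\qquad|\nabla^3R|\lesssim Zy^3+\kappa W.$$

Direct computation gives $\mathcal D(\bar m\ell)=0$. Using the identity $\big|p/|p|^2-q/|q|^2\big|=|p-q|/(|p||q|)$ with $q=\bar m\nabla\ell$, we obtain

$$\begin{aligned}|\mathcal D(\varphi)|&\lesssim|\nabla^3R|+\frac{(my^2+|\nabla^2R|)|\nabla^2R|+my^3|\nabla R|}W\\&\lesssim\kappa W+Zy^3\Big(1+\frac{my}W\Big).\end{aligned}$$

By (3.11), the last term is $\lesssim\kappa m^{1/2}y\lesssim\kappa W$. This proves (3.9). □

### 3.3 The estimate

Let $\mathcal P=\operatorname{div}(\mathbf a\nabla)-v\cdot\nabla_x-c_0=\partial_s^2-B$.

**Theorem 3.3.** *There are $C_*$ and $\tau_0$, depending only on the data, such that the weight of Proposition 3.2 satisfies*

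$$\int e^{2\tau\varphi}w^2\,dX\le\int e^{2\tau\varphi}|\mathcal Pw|^2\,dX\qquad(\tau\ge\tau_0)$$

*for all real $w\in H^2$ that vanish on $s=0$ and have compact support in $(\Omega\times[0,3s_0))\setminus\{X_1,\dots,X_k\}$.*

*Proof.* In this proof put

$$f=e^{\tau\varphi}w,\qquad p=\tau\nabla\varphi,\qquad H=\tau\nabla^2\varphi,\qquad\theta=\tau\kappa,\qquad h=h_0/\tau.$$

Proposition 3.2 gives

$$C_*|p|\le\theta\le\frac C\tau|p|^2,\qquad|h|\le\frac C\tau,\qquad|\nabla h|\le\frac{C\theta}{\tau|p|}.\tag{3.12}$$

Let $b=\mathbf ap/|p|^2$, $\ \mathcal Bf=2b\cdot\nabla f+hf$ and $\mathcal E=f^2+|\nabla f|^2/|p|^2$. Conjugation gives

$$F:=\operatorname{div}(\mathbf a\nabla f)+|p|^2f-|p|^2\mathcal Bf-\theta f=e^{\tau\varphi}\mathcal Pw+O(|p|\mathcal E^{1/2}).\tag{3.13}$$

The $O$-constants here and in the next formula do not depend on $C_*$.

Multiply by $-\mathcal Bf$ and integrate by parts. Since $f=0$ on $s=0$,

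$$\begin{aligned}-\int F\,\mathcal Bf={}&\int\Big(|p|^2(\mathcal Bf)^2+\theta f\,\mathcal Bf+\theta f^2+\frac{\mathcal Q}{|p|^2}+f\langle\nabla h,\nabla f\rangle+O(|p|\mathcal E)\Big)\\&+\int_{s=0}b_s(\partial_sf)^2.\end{aligned}$$

The $O$-term collects the remaining derivatives of $\mathbf a$. The boundary term is nonnegative because $\partial_s\varphi>0$. In coordinates where $\mathbf a=I$ at the point considered, write $e=p/|p|$ and $\nabla f=f_ee+\xi$ with $\xi\perp e$. Then

$$\begin{aligned}\mathcal Q&=2H(\nabla f,\nabla f)-4f_eH(e,\nabla f)+(2H(e,e)-\theta)|\nabla f|^2\\&=2\big(H(\xi,\xi)+H(e,e)|\xi|^2\big)-\theta|\nabla f|^2\\&\ge\theta\big(|\nabla f|^2-2f_e^2\big),\end{aligned}$$

by (ii). Moreover,

$$\frac{2f_e^2}{|p|^2}=\frac12(\mathcal Bf-hf)^2\le(\mathcal Bf)^2+h^2f^2,\qquad|f\,\mathcal Bf|\le\frac14f^2+(\mathcal Bf)^2.$$

Choose first $C_*$ and then $\tau_0$ large. By (3.12),

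$$-\int F\,\mathcal Bf\ge\frac12\int\big(|p|^2(\mathcal Bf)^2+\theta\mathcal E\big),$$

and therefore $\int\theta\mathcal E\le\int F^2/|p|^2$. Since $|p|\ge1$ and $\theta\ge C_*$, the error in (3.13) is absorbed, and the result follows. □

## 4 Backward estimate for sparse initial sources

### 4.1 The elliptic extension

**Lemma 4.1.** *For $\mu\in\mathcal M_k$ and $0<s\le s_0$, we have $\|P_s\mu\|\le s^{-Ck}\|P_{s_0}\mu\|$.*

*Proof.* We may assume that $\mu$ has exactly $k$ atoms. The function $w(\cdot,s)=P_s\mu$ solves $\mathcal Pw=0$ and belongs to $H_0^1(\Omega)$ for each $s>0$. By (2.1) and (2.4),

$$|w|\lesssim\|\mu\|_{TV}\,s\,(\min_jr_j)^{-n-1},$$

and $\partial_sw$ is bounded on $\{d_K\ge d_0\}$. By interior estimates, the odd reflection of $w$ is a locally Lipschitz weak solution away from the poles. It therefore lies in $H^2_{loc}$ there.

Test the equation with $\zeta_1^2w$, where $\zeta_1(x)$ vanishes for $d_K\le d_0$ and equals one for $d_K\ge2d_0$. The boundary term at $s=0$ vanishes, and coercivity gives

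$$\int_0^\infty\!\!\int_{d_K\ge2d_0}(w^2+|\nabla w|^2)\lesssim\int_0^\infty\!\!\int_{d_0\le d_K\le2d_0}w^2.\tag{4.1}$$

Let $\zeta$ equal one on $U=\{d_K\le3d_0,\ 0\le s\le2s_0\}$ and have support in $\Omega'\times[0,3s_0)$. Theorem 3.3 applies to $\zeta w$ if also $\tau>n+3$. Indeed, by (iv) and Caccioppoli's inequality, cutting off at distance $\epsilon$ from the poles produces an error $O_\mu(\epsilon^{\tau-n-3})$, which tends to zero.

Put

$$I=\int_Ue^{2\tau\varphi}w^2,\qquad J=\int_{s_0}^\infty\|w(s)\|^2ds\le\|w(s_0)\|^2,\qquad\varphi_-=\inf_{d_0\le d_K\le2d_0}\varphi.$$

The function $\mathcal P(\zeta w)$ is $O(|w|+|\nabla w|)$ and is supported where $s\ge2s_0$ or $d_K\ge3d_0$. Use Caccioppoli's inequality on the first set, and (4.1) and (iv) on the second. This gives

$$I\le Ce^{C\tau k}J+Ce^{2\tau(\varphi_--k)}\big(e^{-2\tau\varphi_-}I+J\big).$$

Fix $\tau$ so large that $Ce^{-2\tau}\le\frac12$. Then $I\le e^{Ck}J$. By (iv) and (4.1),

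$$\int_0^{s_0}s^{2\tau k}\|w(s)\|^2ds\le e^{Ck}\|w(s_0)\|^2.$$

Since $\|w(s)\|$ is nonincreasing, restricting the integral to $(s/2,s)$ proves the lemma. □

### 4.2 Arbitrary final times

For self-adjoint $B$ the next lemma follows from the spectral theorem. Advection requires a separate argument.

**Lemma 4.2.** *Let $0<\sigma\le1$, $T>0$, $\lambda\ge4b_0+1$ and $\|f\|=1$. If $\|e^{-TB}f\|\le e^{-4\lambda^2T-5\lambda}$, then*

$$\|P_\sigma f\|\le C_\sigma\lambda e^{-\sigma\lambda/2}.$$

*Proof.* We first find $T'$ such that

$$\lambda^{-1}\le T'\lesssim\lambda^{n-2},\qquad\|e^{-T'B}f\|\le e^{-\lambda^2T'}.\tag{4.2}$$

Let $V=e^{-B/(4\lambda^2)}$ and $J=\lceil4\lambda^2T+4\lambda\rceil$, so that $\|V^Jf\|\le e^{-J}$. Analyticity of the semigroup gives $\|\nabla V\|\lesssim\lambda$. Extend by zero and average over cubes of side $c/\lambda$. By Poincaré's inequality, this gives $V=V_0+E$, where $V_0$ has rank at most $R\approx\lambda^n$, $\|V_0\|\le1$ and $\|E\|\le1/(2e)$.

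For $|z|\le e$ put

$$A(z)=z(I-zE)^{-1}V_0,\qquad\vartheta(z)=\det(I-A(z)),\qquad g(z)=\sum_{j=0}^{J-1}z^jV^jf.$$

Since $\|A\|\le2e<6$, both $|\vartheta|$ and $\|\vartheta\,(I-A)^{-1}\|$ are at most $7^R$. This is the standard bound by $\prod_j(1+s_j(A))$, where $s_j$ are the singular values [10]. From

$$(I-zE)(I-A)g=f-z^JV^Jf$$

we get $|\vartheta|\,\|g\|\le4\cdot7^R$.

As $\vartheta(0)=1$, Jensen's inequality bounds the mean of $\log^-|\vartheta|$ on $|z|=e$ by $R\log7$. Thus the subharmonic function $\log^+\|g\|$ has mean $O(R)$ there, and is $O(R)$ on $|z|=e/2$. Cauchy's formula gives

$$\|V^jf\|\le e^{CR}(2/e)^j\qquad(j<J).$$

Since $\log(e/2)>0.3$, the integer $J'=\min(J,\lceil C'\lambda^n\rceil)$ satisfies $J'\ge4\lambda$ and $\|V^{J'}f\|\le e^{-J'/4}$ for large $C'$. Take $T'=J'/(4\lambda^2)$ to obtain (4.2).

The entire function $G(\zeta)=\int_0^{T'}e^{t\zeta^2}e^{-tB}f\,dt$ satisfies

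$$(B-\zeta^2)G(\zeta)=f-e^{T'\zeta^2}e^{-T'B}f.\tag{4.3}$$

Consider the rectangle $2b_0\le\operatorname{Re}\zeta\le\lambda$, $|\operatorname{Im}\zeta|\le b_0$. On its three sides in $\Gamma$ we have $\|G\|\le2$. On the fourth side $\log\|G\|\le C\lambda^n$. The maximum principle gives

$$\log\|G(\zeta)\|\le\log2+C\lambda^ne^{(\operatorname{Re}\zeta-\lambda)/b_0}\cos(\operatorname{Im}\zeta/b_0).$$

In particular $\|G\|\lesssim1$ on the cross-section $\operatorname{Re}\zeta=\lambda/2$.

Now represent $P_\sigma f$ by (2.3). The part of $\Gamma$ with $\operatorname{Re}\zeta\ge\lambda/2$ contributes $O_\sigma(\lambda e^{-\sigma\lambda/2})$. On the rest, (4.2) and (4.3) give

$$(B-\zeta^2)^{-1}f=G(\zeta)+O(e^{-3\lambda/4}).$$

The integral containing $G$ can be moved to the cross-section, where it is $O(\lambda e^{-\sigma\lambda/2})$. □

**Theorem 4.3.** *Under the assumptions of Section 2, there is $C$ such that for all $k\ge1$, $\mu\in\mathcal M_k$, $0<t\le\frac12$ and $T>0$,*

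$$\|S_t\mu\|\le t^{-Ck}e^{Ck^2T}\|S_T\mu\|.$$

*Proof.* Let $\sigma=s_0/2$ and $f=P_\sigma\mu$. By Lemma 4.1, $\|P_\sigma f\|\ge e^{-Ck}\|f\|$. If $f\ne0$ and $\lambda=C'k$ with $C'$ large, the conclusion of Lemma 4.2 fails for $f/\|f\|$, and so does its hypothesis. Hence, also when $f=0$,

$$\|P_{s_0}\mu\|\le\|f\|\le e^{4\lambda^2T+5\lambda}\|P_\sigma e^{-TB}\mu\|\le e^{Ck^2T+Ck}\|S_T\mu\|.$$

For $t\le s_0^2$, the bound following (2.3) and Lemma 4.1 give

$$\|S_t\mu\|\lesssim t^{-1}\|P_{\sqrt t}\,\mu\|\le t^{-Ck}\|P_{s_0}\mu\|.$$

For $s_0^2<t\le\frac12$, use $\|S_t\mu\|\lesssim\|S_{s_0^2}\mu\|$. Factors $e^{Ck}$ are absorbed in $t^{-Ck}$. □

**Remark 4.4.** Take $v=0$ and let $T\to\infty$. No nonzero $\mu\in\mathcal M_k$ is then orthogonal to all Dirichlet eigenfunctions with eigenvalue at most $Ck^2$. Equivalently, combinations of these eigenfunctions interpolate arbitrary values at any $k$ points of $K$. This extends the interpolation form of Sturm's theorem to every dimension, with the one-dimensional order $k^2$.

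## 5 Stability analysis

Define the modulus of stability

$$\omega_k(T,\delta)=\sup\big\{\|\mu-\nu\|_{KR}:\ \mu,\nu\in\mathcal M_k,\ \|\mu\|_{TV},\|\nu\|_{TV}\le1,\ \|S_T(\mu-\nu)\|\le\delta\big\}.$$

At noise level $\delta/2$, every source in this class that fits the data has error at most $\omega_k$. No method has worst-case error below $\omega_k/2$.

### 5.1 A bound uniform in the number of sources

**Theorem 5.1.** *For all $k\ge1$ and $T,\delta>0$, we have $\omega_k(T,\delta)\le Ce^{CkT}\delta^{c/k}$.*

*Proof.* Apply Theorem 4.3 to $\mu-\nu\in\mathcal M_{2k}$ and put $E=e^{Ck^2T}\delta$. By (2.1) and (2.2),

$$\|\mu-\nu\|_{KR}\lesssim r^{-C_1k}E+r\qquad(0<r\le\tfrac12).$$

Choose $r=E^{1/(C_1k+1)}$ if this is at most $\frac12$. Otherwise use $\|\mu-\nu\|_{KR}\le2$. □

### 5.2 The sharp exponent

We use the moment expansion of the heat flow [8] on successive clusters, since the kernel of $S_t$ is too rough to be expanded directly.

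**Lemma 5.2.** *For $\mu\in\mathcal M_k$, $0<\varrho\le1$ and $T>0$,*

$$\|S_{\varrho^2}\mu\|_1\le C_k\,\varrho^{1-k}e^{Ck^2T}\|S_T\mu\|.$$

*Proof.* Let $\mu$ have $m\le k$ atoms, one of them at $x_0$, and let $\Delta$ be the diameter of its support. In this proof implicit constants may depend on $m$. Extend functions by zero outside $\Omega$, and put

$$[f]_r=\int|f|\,e^{|x-x_0|/r}dx.$$

Let $\bar S_t$ be the heat semigroup on $\mathbb R^n$ with constant diffusivity $a(x_0)$. On polynomials it is defined for all real $t$.

**Step 1: freezing the coefficients.** For $R\ge2$, $Rr\le1$ and $0<t\le(Rr)^2$, we claim

$$[(S_t-\bar S_t)f]_{Rr}\lesssim Rr\,[f]_r.\tag{5.1}$$

It suffices to take $f=\delta_y$. If $|y-x_0|\ge d_0$, each term is $\lesssim e^{|y-x_0|/(Rr)}\lesssim re^{|y-x_0|/r}$, by (2.1).

Otherwise let $u=S_t\delta_y$, and let $\zeta\in C_c^\infty(\Omega')$ equal one for $d_K\le3d_0$. The part $(1-\zeta)u$ is exponentially small in $1/t$, while

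$$(\partial_t-\operatorname{div}a(x_0)\nabla)(\zeta u)=\operatorname{div}\big((a-a(x_0))\nabla(\zeta u)\big)+O(|u|+|\nabla u|)\mathbf 1_{\Omega'}.$$

By Duhamel's formula, (2.1) and $\int_0^t(t-t')^{-1/2}t'^{-1/2}dt'=\pi$, the left side of (5.1) is at most

$$C(|y-x_0|+Rr)e^{|y-x_0|/(Rr)}\lesssim Rr\,e^{|y-x_0|/r}.$$

**Step 2: moments.** Define

$$U(r)=[S_{r^2}\mu]_r,\qquad M_\alpha(r)=\int\bar S_{-r^2}\big((x-x_0)^\alpha\big)\,S_{r^2}\mu\,dx,\qquad M(r)=\max_{|\alpha|<m}\frac{|M_\alpha(r)|}{r^{|\alpha|}}.$$

Omitting $\bar S_{-r^2}$ changes $M(r)$ only by a bounded factor, and $M\lesssim U$. By (5.1),

$$|M_\alpha(Rr)-M_\alpha(r)|\lesssim(Rr)^{|\alpha|+1}U(r).$$

Also, expand the kernel of $\bar S_{(R^2-1)r^2}$ in the source variable about $x_0$ to degree $m-1$. Applied to $S_{r^2}\mu$, the remainder has $[\cdot]_{Rr}$-norm $O(R^{-m}U(r))$. Thus, with $C_2$ independent of $R$ and $r$,

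$$\begin{aligned}M(Rr)&\ge R^{1-m}M(r)-C_2Rr\,U(r),\\U(Rr)&\le C_2M(Rr)+C_2(R^{-m}+Rr)U(r).\end{aligned}\tag{5.2}$$

Put $R_0=\max(2,8C_2)$.

We prove by induction on $m$ that there is $\bar r_m\in(0,\frac12]$, nonincreasing in $m$, such that

$$U(r')\lesssim M(r'),\qquad\|S_{\varrho^2}\mu\|_1\lesssim(r'/\varrho)^{m-1}M(r')\tag{5.3}$$

whenever $\Delta\le r'\le\bar r_m$ and $0<\varrho\le r'$. For $m=1$ this follows from (2.1) and (5.1). Let $m\ge2$.

**Step 3: separating clusters.** This step places no restriction on $\Delta$. Choose $\gamma_0\le\frac12$ with $\gamma_0\operatorname{diam}\Omega\le\bar r_{m-1}$. Then choose $\gamma_{i+1}\le\gamma_i/R_0$ successively, each as small in terms of $\gamma_i$ as required below. For some $i\le m^2$, the interval $(\gamma_{i+1}\Delta,\gamma_i\Delta]$ contains no distance between atoms.

Put $\epsilon=\gamma_{i+1}$ and $r=\epsilon\Delta$. Then $\mu=\sum\mu_j$ splits into at least two clusters of diameter at most $r$, at mutual distances exceeding $\gamma_i\Delta$. Let $\mu_j$ have $m_j$ atoms, one of them at $z_j$. Define $U_j$ with centre $z_j$, and set

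$$A_j=\max_{|\alpha|<m_j}\Delta^{-|\alpha|}\Big|\int(x-z_j)^\alpha S_{r^2}\mu_j\,dx\Big|.$$

By induction, $U_j(r)\lesssim\epsilon^{1-m_j}A_j$.

Given $j$ and $|\alpha|<m_j$, there is a polynomial $q$ of degree at most $m-1$ such that

$$q=\Delta^{-|\alpha|}(x-z_j)^\alpha+O(|x-z_j|^{m_j}),\qquad q=O(|x-z_l|^{m_l})\quad(l\ne j).$$

To construct it, let $\Pi$ be the product over $l\ne j$ of the $m_l$-th powers of $(x-z_l)\cdot(z_j-z_l)/|z_j-z_l|^2$. Multiply $\Pi$ by the Taylor polynomial of degree $m_j-1$ of $\Delta^{-|\alpha|}(x-z_j)^\alpha/\Pi$ at $z_j$. In the variable $(x-x_0)/\Delta$, the coefficients of $q$ are bounded by a constant $C(\gamma_i)$.

Testing $S_{r^2}\mu$ with these polynomials gives

$$\sum_jA_j\le C(\gamma_i)\Big(M(r)+\sum_l\epsilon^{m_l}U_l(r)\Big)\le C'(\gamma_i)\Big(M(r)+\epsilon\sum_lA_l\Big).$$

We require $\gamma_{i+1}C'(\gamma_i)\le\frac12$, so that the last sum is absorbed. Since $U(r)\le e^{1/\epsilon}\sum U_j(r)$, we obtain

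$$U(r)+\sum_jU_j(r)\le A\,M(r),\qquad\Delta\lesssim r\le\Delta/R_0,\tag{5.4}$$

with $A\ge\max(1,2C_2)$ depending only on $m$ and the data. The induction hypothesis for the $\mu_j$ then gives

$$\|S_{\varrho^2}\mu\|_1\lesssim(r/\varrho)^{m-1}M(r)\qquad(\varrho\le r).\tag{5.5}$$

**Step 4: propagation.** Choose $\bar r_m\le\bar r_{m-1}$ with $C_2AR_0^{2m}\bar r_m\le\frac18$. Suppose $\Delta\le r'\le\bar r_m$, and write $r'=R^Jr$ with $J\in\mathbb N$ and $R\in[R_0,R_0^2]$. If $U\le AM$ at $\varrho=R^jr$ with $j<J$, then (5.2) yields

$$M(R\varrho)\ge R^{1-m}(1-C_2AR^m\varrho)M(\varrho),$$
$$U(R\varrho)\le\Big(C_2+\frac{2C_2A}R+2C_2AR^m\varrho\Big)M(R\varrho)\le A\,M(R\varrho).$$

By (5.4), these inequalities hold along the whole sequence. The product of the factors $1-C_2AR^m\varrho$ is bounded below, because the scales are geometric. Hence $U(\varrho)\lesssim(r'/\varrho)^{m-1}M(r')$ along the sequence. The $L^1$ bound in (2.1) covers the intermediate scales, and (5.5) covers $\varrho\le r$. This proves (5.3).

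Finally, if $\Delta\le\bar r_m$, use (5.3) with $r'=\bar r_m$. Otherwise use (5.5), where $r\gtrsim\bar r_m$. In either case there is $r''\le\frac12$, bounded below in terms of $m$, such that

$$\|S_{\varrho^2}\mu\|_1\lesssim\varrho^{1-m}\|S_{r''^2}\mu\|$$

for $\varrho\le r''$, and by (2.1) for all $\varrho\le1$. Apply Theorem 4.3 with $t=r''^2$. □

**Theorem 5.3.** *Under the assumptions of Section 2, for all $k\ge2$ and $T,\delta>0$,*

$$\omega_k(T,\delta)\le C_k\,e^{CkT}\delta^{1/(2k-1)},$$

*where $C$ does not depend on $k$.*

*Proof.* Let $E=e^{4Ck^2T}\delta$, with $C$ from Lemma 5.2. We may assume $E\le1$. Applying (2.2) and Lemma 5.2 to $\mu-\nu\in\mathcal M_{2k}$ gives

$$\|\mu-\nu\|_{KR}\le C_k\Big(E+\int_0^1\min(1,\varrho^{1-2k}E)\,d\varrho\Big)\le C_k'E^{1/(2k-1)}.\qquad\square$$

**Remark 5.4.** These estimates apply to the two-stage methods of [4, 15, 18] in two ways.

First, let $k\ge2$, and suppose that the true source $\mu$ and the output $\hat\mu$ belong to $\mathcal M_k$ and have total variation at most one. If $\|u_T-S_T\mu\|\le\delta$, then

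$$\|\hat\mu-\mu\|_{KR}\le C_ke^{CkT}\big(\delta+\|S_T\hat\mu-u_T\|\big)^{1/(2k-1)}.$$

Second, suppose that $k$ selected locations in $K$ are $h$-separated, with $h\le1$. In (2.2) take $r=ch$ and $g(x_i)=\operatorname{sign}\alpha_i$, with $|g|\le1$ and $\operatorname{Lip}g\le2/h$. Lemma 5.2 gives

$$\sum_i|\alpha_i|\le C_kh^{1-k}e^{Ck^2T}\Big\|\sum_i\alpha_iS_T\delta_{x_i}\Big\|.$$

This bounds the conditioning of the least squares stage before discretization.

## 6 Optimality and the maximal final time

### 6.1 Example: homogeneous medium in a box

**Theorem 6.1.** *Let $\Omega=\prod_i(0,l_i)$, let $a=dI$ and $v$ be constant, and let $K$ have nonempty interior. There is $c=c(\Omega,K,d,v)>0$ such that for all $k\ge1$, $T\ge1$ and $\delta>0$,*

$$\omega_k(T,\delta)\ge\frac ck\min\big\{1,\ e^{ckT}\delta^{1/(2k-1)}\big\}.$$

*This holds even when only nonnegative sources are admitted.*

*Proof.* The substitution $u=e^{v\cdot x/(2d)-|v|^2t/(4d)}\bar u$ reduces (1.1) to the heat equation. Take a segment in $K$ parallel to the first axis. Parametrize it by $z=\cos\theta$, where $\theta$ is $\pi/l_1$ times the first coordinate.

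Let $N=2k-1$ and $0<h\le c/k$. Let $\xi_j$ be the point of the segment with $z=z_0+jh$, and let $\theta_j$ be its angle. Put

$$\bar\mu=2^{-N}\sum_{j=0}^N(-1)^{N-j}\binom Nj\frac{\delta_{\xi_j}}{\sin\theta_j}.$$

Let $\mu$ and $\nu$ be the positive and negative parts of $c\,e^{v\cdot x/(2d)}\bar\mu$. Each has $k$ atoms and mass between a positive constant and one. Their supports are at distance $\gtrsim h$, so $\|\mu-\nu\|_{KR}\gtrsim h$.

We have $\sin m\theta=\sin\theta\,U_{m-1}(z)$, where $U_{m-1}$ is the Chebyshev polynomial of the second kind. So $\int\sin m\theta\,d\bar\mu$ is $2^{-N}$ times an $N$-th finite difference of $U_{m-1}$, and it vanishes for $m<2k$. The Chebyshev recurrence gives $|U_{m-1}|\le5^m$ on the complex disc $|z|\le2$. By Cauchy's estimate,

$$\Big|\int\sin m\theta\,d\bar\mu\Big|\le(h/2)^NN!\,5^m\le(kh)^N5^m.$$

For $T\ge1$, separation of variables gives

$$\|S_T(\mu-\nu)\|\lesssim(kh)^N\sum_{m\ge2k}5^me^{-d\pi^2m^2T/l_1^2}\lesssim(kh)^Ne^{-ck^2T}.$$

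It remains to choose $kh=c'\min\{1,(\delta e^{ck^2T})^{1/N}\}$ with $c'$ small. □

### 6.2 The maximal final time

For an accuracy $\epsilon\in(0,1)$, define

$$T_k^*(\delta,\epsilon)=\sup\{T>0:\ \omega_k(T,\delta)\le\epsilon\}.$$

**Corollary 6.2.** *Under the assumptions of Section 2, if $\delta\le(\epsilon/C)^{Ck}$, then*

$$T_k^*(\delta,\epsilon)\ge c\,\frac{\log(1/\delta)}{k^2}.$$

*In the setting of Theorem 6.1, if $\epsilon<c/k$ and $\delta<1$, then*

$$T_k^*(\delta,\epsilon)\le\max\Big\{1,\ C\,\frac{\log(1/\delta)}{k^2}\Big\}.$$

*Proof.* For $T\le c'k^{-2}\log(1/\delta)$ with $c'$ small, Theorem 5.1 gives $\omega_k\le C\delta^{c/(2k)}\le\epsilon$. For $T$ beyond the stated upper bound, the minimum in Theorem 6.1 equals one, so $\omega_k>\epsilon$. □

## 7 Conclusion

For Lipschitz diffusivity and bounded steady advection, $k$ interior point sources remain identifiable at small noise level $\delta$ up to a time of order $k^{-2}\log(1/\delta)$, whatever their signs and mutual distances. For $k\ge2$ the inverse map is Hölder continuous with exponent $1/(2k-1)$. A homogeneous medium in a box shows that neither statement can be improved within this class of equations.

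The assumptions cover the homogeneous and the coupled examples of [18], including the discontinuous velocity in the latter. They do not cover its example with a jump in the diffusivity. The estimates describe the information contained in the data and certify any sparse fit. We have not shown that a particular convex relaxation finds such a fit up to the maximal time.
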